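\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[title]{appendix}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Sm}{\mathcal{S}}
\newcommand{\psum}{\sideset{}{'}\sum}
\newcommand{\eop}{\hfill$\square$\medskip}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\title{iCOS Revisited: A Short Proof of Asymptotic Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the central limit theorem for the
option-implied Fourier-cosine (iCOS) estimators of Vladimirov (2023). We treat
the fitted call price curve as a single linear smoother and bound its weights
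directly, so that one argument covers option prices and the risk-neutral
density. With $n$ strikes and $N\to\infty$ expansion terms, the theorem for
prices was stated under the sole rate condition $Nn^{-1/2}\to0$, and in that
form it is false. We prove that this condition gives asymptotic normality around
the mean. For a twice continuously differentiable density, the mean can be
replaced by the true value if also $nN^{-7}\to0$, and this extra condition
cannot be weakened even in the Black--Scholes model. We further show that the
iCOS delta estimator is inconsistent and give an asymptotically normal
replacement.
\end{abstract}

\section{Introduction}

Option quotes are the main source of information about the risk-neutral
distribution of an asset. They are noisy and cover only a bounded range of
strikes, so any quantity extracted from them needs a standard error and a limit
theorem that justifies it.

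The iCOS method of Vladimirov (2023), henceforth V23, was designed for this
setting. It combines the cosine expansion of Fang and Oosterlee (2008) with the
spanning formula of Carr and Madan (2001). The first $N$ cosine coefficients are
estimated from $n$ quotes, and the boundary terms are then fitted by least
squares. The main theorem, Proposition~4 of V23, asserts that the resulting call
price estimator is asymptotically normal around the true price whenever
$N\to\infty$ and $Nn^{-1/2}\to0$. Propositions~5 and~6 there are the companion
statements for the risk-neutral density (RND) and the delta. The argument passes
through separate limit theorems for the coefficients, for a preliminary price
estimator and for the regression, and then combines their covariances.

In this paper, we replace these stages by one application of Lyapunov's theorem.
The fitted curve and its first two derivatives are weighted sums of the quotes,
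plus a constant. An inverse inequality shows that no weight is large, and it
does so without computing the regression coefficients. One approximation bound
is then used twice. Applied to the true price, it bounds the bias. Applied to a
narrow bump, it bounds the variance from below. The RND estimator is the second
derivative of the fitted curve, up to a known factor, and needs no separate
proof. Apart from elementary Fourier series, we use only Bernstein's inequality
and Lyapunov's theorem. No result of V23 is assumed.

The theorem cannot be proved exactly as printed, because it is false. V23 shows
that the bias tends to zero, whereas the theorem needs the bias to be small
relative to the standard deviation. With Black--Scholes prices and
$N=\lfloor n^{1/8}\rfloor$, the standardized error at the lowest strike
diverges. What we prove is the following. In the whole range $N\to\infty$,
$Nn^{-1/2}\to0$, at every strike including the endpoints, and for all four
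quadrature rules of V23, the estimator is asymptotically normal around its mean.
The printed conclusion therefore holds exactly when the standardized bias
vanishes. We give a lower bound on $N$ that ensures this, and show that for twice
continuously differentiable densities it is the weakest one that works at all
strikes.

Our approach follows the theory of series regression. Normality of a weighted sum
with negligible weights is the classical route to least squares asymptotics
(Eicker, 1963). The separation of normality from bias, and the need to
undersmooth, are familiar from Newey (1997), Huang (2003) and Belloni,
Chernozhukov, Chetverikov and Kato (2015). These papers study least squares fits
on a growing basis. The iCOS estimator is instead a quadrature rule followed by a
regression on three functions, two of which shrink to zero, so we argue directly.

The paper is also related to work on boundary effects in trigonometric
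approximation. The closest estimator we know is the polynomial-trigonometric
regression of Eubank and Speckman (1990), which adds a few non-periodic terms to
remove boundary bias. The slower convergence of cosine series at the endpoints is
well known; see Olver (2009). Our first two lemmas adapt standard arguments of
Landau, Nikolskii and Marcinkiewicz--Zygmund type. De Vries (2026) also applies
least squares to options, but projects a target payoff on option payoffs. We are
not aware of another proof, or of an earlier correction, of the limit theorems in
V23.

Section~\ref{sec:method} sets up the expansion. Section~\ref{sec:est} defines the
estimators and states the results, and Section~\ref{sec:concl} concludes.
Appendix~\ref{app:proofs} proves the main theorem. Appendix~\ref{app:add}, which
that proof does not use, treats the delta and the necessity of the rate
condition.

\section{Option-implied COS method}\label{sec:method}

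\subsection{The cosine basis}

Fix a maturity $T$, the discount factor $\rho=e^{-rT}$, and strikes
$0<\alpha<\beta$ such that the forward price $F$ lies in $[\alpha,\beta]$. Let
$C_0(x)$ be the call price at strike $x$, let $O_0(x)$ be the out-of-the-money
price, and let $f$ be the RND of $\log S_T$. Put-call parity and the formula of
Breeden and Litzenberger (1978) read
\begin{equation}\label{eq:parity}
O_0(x)=C_0(x)-\rho(F-x)^+,\qquad xC_0''(x)=\rho f(\log x).
\end{equation}

Throughout, $L=\log(\beta/\alpha)$, $u_m=m\pi/L$ and
$t=\log(x/\alpha)\in[0,L]$. Define
\[
\varphi_m(x)=\cos(u_mt),\qquad \psi_m=\varphi_m'',\qquad
H_m(x)=\frac2L\int_x^\beta(s-x)\varphi_m(s)\frac{\diff s}{s}.
\]
The $H_m(x)$ are the cosine coefficients of the call payoff. As functions of the
strike, they satisfy $xH_m''=(2/L)\varphi_m$ and $H_m(\beta)=H_m'(\beta)=0$. For
$m\ge1$ we therefore have $H_m=h_m-h_m(\beta)$, where
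\begin{equation}\label{eq:h}
h_m(x)=\frac{2x}{L(1+u_m^2)}\Big(\frac{\sin u_mt}{u_m}-\cos u_mt\Big),\quad
h_m'(x)=\frac{2\sin u_mt}{Lu_m},\quad
h_m''(x)=\frac{2\cos u_mt}{Lx}.
\end{equation}

\subsection{Spanning on a finite interval}

A prime on a sum halves the term $m=0$. The two boundary regressors of the method
are
\[
Z_c^N(x)=x-\beta+\psum_{m=0}^{N-1}(-1)^mH_m(x),\qquad
Z_p^N(x)=-\psum_{m=0}^{N-1}H_m(x).
\]

For $G\in C^2[\alpha,\beta]$, put $c_m(G)=\int_\alpha^\beta G''\varphi_m\diff x$
and suppose that $\sum_m|c_m(G)|<\infty$. Then the cosine series
$(2/L)\sum'_mc_m(G)\varphi_m$ converges uniformly to $xG''$. Integrating $G''$
twice from $\beta$ gives
$G=G(\beta)+(x-\beta)G'(\beta)+\sum'_mc_m(G)H_m$. Since $\varphi_m'$ vanishes at
both endpoints, integration by parts gives
$c_m(G)=(-1)^mG'(\beta)-G'(\alpha)+\int_\alpha^\beta\psi_mG\diff x$. We
substitute this for $m<N$ and obtain
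\begin{equation}\label{eq:span}
G=G(\beta)+G'(\beta)Z_c^N+G'(\alpha)Z_p^N
+\sum_{m=1}^{N-1}\Big(\int_\alpha^\beta\psi_mG\diff x\Big)H_m
+\sum_{m\ge N}c_m(G)H_m .
\end{equation}
For $G=C_0$, this is a form of the price representation in V23. We will use it
for other functions as well.

\section{Estimation}\label{sec:est}

\subsection{The observation scheme}

\begin{assumption}\label{as:grid}
The strikes are $K_i=\alpha+(i-1)\Delta_n$, $i=1,\dots,n$, with
$\Delta_n=(\beta-\alpha)/(n-1)$. Integrals are approximated by
$Q_n(g)=\Delta_n\sum_iw_ig(K_i)$, where $Q_n$ is the left or right Riemann sum,
the trapezoidal rule, or (for odd $n$) Simpson's rule.
\end{assumption}

\begin{assumption}\label{as:noise}
We observe $O(K_i)=O_0(K_i)+\varepsilon_i$ and hence
$C(K_i)=C_0(K_i)+\varepsilon_i$. The errors are independent with mean zero.
Their variances $\sigma_i^2$ are bounded away from zero, and their fourth moments
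are bounded, uniformly in $i$ and $n$.
\end{assumption}

\begin{assumption}\label{as:smooth}
The RND of $S_T$ belongs to $C^p[\alpha,\beta]$ for some $p>1$, in the H\"older
sense if $p$ is not an integer. We write $q=\min(p,2)$.
\end{assumption}

These are the assumptions of V23, with the uniformity of the moment bounds made
explicit. Without some uniformity, a single non-Gaussian error could dominate all
the others. We write $a\lesssim b$ if $a\le cb$ for all large $n$, with a
constant $c$ that does not depend on $n$, $N$, the indices $i$ and $m$, or the
strike $x$.

\subsection{Option prices estimator}

The first stage of the method computes
\[
\widehat D_m=\rho\varphi_m(F)+Q_n(\psi_mO),\qquad
\widehat{\overline C}(x)=\psum_{m=0}^{N-1}\widehat D_mH_m(x).
\]
The second stage regresses $C(K_i)-\widehat{\overline C}(K_i)-C(\beta)$ on $1$,
$Z_c^N(K_i)$ and $Z_p^N(K_i)$ by ordinary least squares. With the coefficients
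denoted by $\widehat\theta_0,\widehat\theta_c,\widehat\theta_p$, the call price
estimator is
\begin{equation}\label{eq:Chat}
\widehat C(x)=\widehat{\overline C}(x)+C(\beta)+\widehat\theta_0
+\widehat\theta_cZ_c^N(x)+\widehat\theta_pZ_p^N(x).
\end{equation}
Let $s_k^2(x)=\Var\,\widehat C^{(k)}(x)$ be the variance of its $k$-th
derivative.\footnote{The variance formulas of V23 for the price and the RND
compute these exact variances, apart from two slips. The second line of the
formula for $\sigma_c^2$ drops the unit weight on $\varepsilon_n$ that is present
in the first line, and the loading $Z_p^f$ has the wrong sign.} The main theorem
is the case $k=0$ of the following result.

\begin{proposition}\label{prop:main}
Let Assumptions \ref{as:grid}--\ref{as:smooth} hold, and let $n,N\to\infty$ with
$Nn^{-1/2}\to0$. For every $x\in[\alpha,\beta]$ and $k\in\{0,1,2\}$,
\begin{equation}\label{eq:main}
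\frac{\widehat C^{(k)}(x)-\E\widehat C^{(k)}(x)}{s_k(x)}
\xrightarrow{d}\mathcal N(0,1),\qquad
\frac{|\E\widehat C^{(k)}(x)-C_0^{(k)}(x)|}{s_k(x)}
\lesssim\sqrt{\frac Nn}+\sqrt{\frac n{N^{2q+3}}}.
\end{equation}
Consequently,
\begin{equation}\label{eq:clt}
\frac{\widehat C^{(k)}(x)-C_0^{(k)}(x)}{s_k(x)}\xrightarrow{d}\mathcal N(0,1)
\end{equation}
if and only if the standardized bias in \eqref{eq:main} tends to zero. In
particular, \eqref{eq:clt} holds whenever
\begin{equation}\label{eq:under}
nN^{-(2q+3)}\to0 .
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:proofs}. For $p\ge2$, the two rate conditions
together say $n^{1/7}\ll N\ll n^{1/2}$. Together with Lemma~\ref{lem:upper}, the
proof also shows that $s_k(x)$ has exact order $N^{k+1/2}n^{-1/2}$.

Differentiating \eqref{eq:Chat} gives $\widehat\theta_c=\widehat C'(\beta)$ and
$\widehat\theta_p=\widehat C'(\alpha)$, so the case $k=1$ covers the regression
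slopes. Their standard deviation has order $N^{3/2}n^{-1/2}$, and not $n^{-1/2}$
as in Lemma~1 of V23. That lemma inverts the limit of the design matrix, which is
singular because $Z_c^N$ and $Z_p^N$ tend to zero uniformly; see \eqref{eq:Ztail}.

\subsection{RND estimator}

The iCOS estimator of the RND is
\[
\widehat f(\log x)=\frac2{\rho L}\psum_{m=0}^{N-1}
\big(\widehat D_m+(-1)^m\widehat\theta_c-\widehat\theta_p\big)\varphi_m(x).
\]
Since $xH_m''=(2/L)\varphi_m$, it equals $x\widehat C''(x)/\rho$. In view of
\eqref{eq:parity}, the case $k=2$ of Proposition~\ref{prop:main} gives the next
result at once.

\begin{proposition}\label{prop:rnd}
Under the conditions of Proposition~\ref{prop:main}, for every
$y\in[\log\alpha,\log\beta]$,
\[
\frac{\widehat f(y)-\E\widehat f(y)}{\sqrt{\Var\,\widehat f(y)}}
\xrightarrow{d}\mathcal N(0,1).
\]
If \eqref{eq:under} holds, then $\E\widehat f(y)$ can be replaced by $f(y)$.
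\end{proposition}

The stronger restriction $Nn^{-1/6}\to0$ of V23 is thus not needed for normality.
The variance of $\widehat f(y)$ tends to zero exactly when $Nn^{-1/5}\to0$.

\subsection{Delta estimator}

As in V23, suppose here that $\partial S_T/\partial S_0=S_T/S_0$. The call delta
is then $\delta(x)=(C_0(x)-xC_0'(x))/S_0$ (Bates, 2005; Alexander and Nogueira,
2007). The estimator proposed in V23 is
\begin{align*}
S_0\widehat\delta(x)&=-\sum_{m=1}^{N-1}u_m\widehat B_mH_m(x)
+C(\beta)-\beta\widehat\theta_c,\\
\widehat B_m&=\rho\sin\Big(u_m\log\frac F\alpha\Big)+Q_n(\widetilde\psi_mO)
-\frac{u_m}\beta(-1)^mO(\beta)+\frac{u_m}\alpha O(\alpha),
\end{align*}
where $\widetilde\psi_m$ is the second derivative of $\sin u_mt$ with respect to
$x$. We compare it with the plug-in estimator
$\widetilde\delta(x)=(\widehat C(x)-x\widehat C'(x))/S_0$.

\begin{proposition}\label{prop:delta}
Let the conditions of Proposition~\ref{prop:main} hold.

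(a) For $x\in(\alpha,\beta)$, we have
$S_0\big(\widehat\delta(x)-\E\widehat\delta(x)\big)/N-2\varepsilon_n/L\to0$ in
mean square.

(b) For $x\in[\alpha,\beta]$ and under \eqref{eq:under}, we have
$\big(\widetilde\delta(x)-\delta(x)\big)/\sqrt{\Var\,\widetilde\delta(x)}
\xrightarrow{d}\mathcal N(0,1)$.
\end{proposition}

By (a), the error in the last quote dominates $\widehat\delta(x)$, and the
estimator is inconsistent. If $\varepsilon_n=\pm\sigma$ with equal probabilities,
the convergence of types theorem rules out a normal limit under any centering and
scaling. Proposition~6 of V23 is therefore false, and undersmoothing does not
repair it. The effect is visible in the Black--Scholes simulations of V23, where
the errors are Gaussian. There $2N\sigma/(LS_0)\approx0.0012$, and the reported
standard deviations lie between $0.0011$ and $0.0014$.

\subsection{The number of expansion terms}

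The last result shows that \eqref{eq:under} cannot be dropped or weakened.

\begin{proposition}\label{prop:sharp}
Let the conditions of Proposition~\ref{prop:main} hold with $p\ge2$. Then
\begin{align*}
\E\widehat C(\alpha)-C_0(\alpha)
&=\frac{8\rho\alpha L^3f'(\log\alpha)}{15\pi^4N^3}+o(N^{-3})+O(N/n),\\
\E\widehat f(\log\alpha)-f(\log\alpha)
&=\frac{16Lf'(\log\alpha)}{5\pi^2N}+o(N^{-1})+O(N^3/n).
\end{align*}
If $f'(\log\alpha)\ne0$ and $k\in\{0,2\}$, then \eqref{eq:clt} holds at
$x=\alpha$ if and only if $nN^{-7}\to0$.
\end{proposition}

Black--Scholes prices, with $\log\alpha$ different from the mode of $f$, and
$N=\lfloor n^{1/8}\rfloor$ thus satisfy the hypotheses of Propositions~4 and~5 of
V23 and violate their conclusions. Appendix~\ref{app:interior} shows that the
printed theorem also fails at interior strikes. We do not claim that
\eqref{eq:under} is necessary at a given interior strike, or when $p<2$.

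\section{Conclusion}\label{sec:concl}

We derived the limit theory of the iCOS price and density estimators from bounds
on the weights of one linear smoother. The original rate condition gives
normality around the mean. Inference on the true quantities also requires a lower
bound on the number of terms, which is $N\gg n^{1/7}$ for smooth densities.
Deltas should be computed by differentiating the fitted price curve. Estimation
of the variances and data-driven choices of $N$ are not treated here.

\begin{appendices}
\numberwithin{equation}{section}

\section{Proofs}\label{app:proofs}

Throughout, $n$ is large, $N\le\sqrt n$ and $k\in\{0,1,2\}$. We write $\|\cdot\|$
for the supremum norm on $[\alpha,\beta]$ and $|y|_n^2=n^{-1}\sum_iy_i^2$ for
$y\in\R^n$. A function is identified, when needed, with its vector of values at
the strikes. Let
\[
V=\{v:\ xv''\in\mathrm{span}(\varphi_0,\dots,\varphi_{N-1})\},\qquad
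W=\mathrm{span}(1,Z_c^N,Z_p^N)\subset V .
\]

We use two classical results. \emph{Bernstein's inequality} states that a
trigonometric polynomial $\tau$ of degree at most $N$ satisfies
$\sup|\tau'|\le N\sup|\tau|$ (DeVore and Lorentz, 1993, Chapter~4).
\emph{Lyapunov's theorem} states that the standardized sum of independent
centered variables $X_{n1},\dots,X_{nn}$ converges to $\mathcal N(0,1)$ if
$\sum_i\E X_{ni}^4/(\sum_i\E X_{ni}^2)^2\to0$.

\begin{lemma}\label{lem:inverse}
For all $v\in V$, $\|v^{(k)}\|\lesssim N^{k+1/2}|v|_n$.
\end{lemma}

\noindent\textit{Proof:}
Bernstein's inequality for the cosine polynomial $xv''$ gives
$\|v'''\|\lesssim N\|v''\|$. For $0<h\le(\beta-\alpha)/4$, one-sided difference
quotients and the mean value theorem give
\[
\|v''\|\le4h^{-2}\|v\|+2h\|v'''\|,\qquad \|v'\|\le2h^{-1}\|v\|+h\|v''\|.
\]
Take $h=c/N$, with $c$ so small that $2h\|v'''\|\le\|v''\|/2$. Then
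$\|v^{(k)}\|\lesssim N^k\|v\|$. The case $k=1$ shows that $|v|\ge\|v\|/2$ on an
interval of length $\gtrsim1/N$. This interval contains $\gtrsim n/N$ strikes, so
$|v|_n^2\gtrsim\|v\|^2/N$.
\eop

The functions $1,Z_c^N,Z_p^N$ are linearly independent, because their slopes at
$(\alpha,\beta)$ are $(0,0)$, $(0,1)$ and $(1,0)$. By Lemma~\ref{lem:inverse},
they remain independent on the grid, so the regression is well defined. Let
$\Pi y$ be the function in $W$ that is closest to $y$ in $|\cdot|_n$. Then
$|\Pi y|_n\le|y|_n$, and $\Id-\Pi$ annihilates $W$.

\begin{lemma}\label{lem:series}
Fix $\nu>1$. Let $R=\sum_{m\ge1}d_mh_m$, where $|d_m|\le Am^2$ for $m<N$ and
$|d_m|\le Bm^{-\nu}$ for $m\ge N$. Then
\[
\|(R-\Pi R)^{(k)}\|\lesssim N^k\big(AN+BN^{-1-\nu}\big).
\]
\end{lemma}

\noindent\textit{Proof:}
By \eqref{eq:h}, $\|h_m^{(k)}\|\lesssim m^{k-2}$, and termwise summation gives the
bound for $R^{(k)}$. On a grid cell $J$ adjacent to $K_i$, we have
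$R(K_i)^2\le2\Delta_n^{-1}\int_JR^2+2\Delta_n\int_JR'^2$. Sum over $i$, and use
\eqref{eq:h} with the orthogonality of the sines, and of the cosines, on $[0,L]$:
\begin{equation}\label{eq:l2}
|R|_n^2\lesssim\int_\alpha^\beta R^2+\frac1{n^2}\int_\alpha^\beta R'^2
\lesssim\sum_{m\ge1}\frac{d_m^2}{m^4}\Big(1+\frac{m^2}{n^2}\Big).
\end{equation}
The right side is $\lesssim A^2N+B^2N^{-2\nu-3}$. Since $|\Pi R|_n\le|R|_n$,
Lemma~\ref{lem:inverse} gives the bound for $(\Pi R)^{(k)}$.
\eop

\begin{lemma}\label{lem:quad}
Let $G$ be continuous and piecewise $C^2$, with $\|G\|\lesssim1$,
$\|G'\|\lesssim N$ and total variation $\TV(G')\lesssim N^2$. Then
$e_m(G):=\int_\alpha^\beta\psi_mG\diff x-Q_n(\psi_mG)$ satisfies
$|e_m(G)|\lesssim m^2/n$ for $1\le m<N$.
\end{lemma}

\noindent\textit{Proof:}
Put $g=\psi_mG$. Since $\|\psi_m^{(j)}\|\lesssim m^{2+j}$, we have
$\|g\|\lesssim m^2$ and $\TV(g')\lesssim m^2N^2$. On each panel $J$ of one or two
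cells, the trapezoidal and Simpson rules have positive weights and are exact for
affine functions. There $g$ is within $2\Delta_n\TV_J(g')$ of an affine function,
so the total error is at most $8\Delta_n^2\TV(g')$. The Riemann sums differ from
the trapezoidal rule by at most $\Delta_n\|g\|$. Hence
$|e_m(G)|\lesssim m^2(N^2/n^2+1/n)\lesssim m^2/n$.
\eop

\noindent\textit{Proof of Proposition \ref{prop:main}:}

\emph{Step 1: the smoother.}
As $W$ contains the constants, \eqref{eq:Chat} says that
$\widehat C=\Pi C+(\Id-\Pi)\widehat{\overline C}$, and $H_m$ may be replaced by
$h_m$ under $\Id-\Pi$. Therefore $\widehat C-\E\widehat C=\Sm\varepsilon$, where
\[
\Sm y=\Pi y+(\Id-\Pi)\sum_{m=1}^{N-1}Q_n(\psi_my)h_m .
\]
Applying $\Id-\Pi$ to \eqref{eq:span} removes its first three terms and gives
\begin{equation}\label{eq:errG}
G-\Sm G=(\Id-\Pi)\Big(\sum_{m=1}^{N-1}e_m(G)h_m+\sum_{m\ge N}c_m(G)h_m\Big).
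\end{equation}
Fix $x$ and $k$, and define the weights $a_i$ by
$(\Sm y)^{(k)}(x)=\sum_ia_iy_i$. Then $s_k^2(x)=\sum_ia_i^2\sigma_i^2$.

\emph{Step 2: the bias.}
By \eqref{eq:parity}, $c_m(C_0)=-u_m^{-1}\int_0^Lg'(t)\sin u_mt\diff t$ for
$m\ge1$, where $g(t)=\rho f(\log\alpha+t)$. The function $g'$ is H\"older of
order $q-1$. Pairing consecutive half-periods of the sine shows that the integral
is $O(m^{1-q})$. Hence $|c_m(C_0)|\lesssim m^{-q}$, and \eqref{eq:span} applies
to $C_0$.

Next, $\int_\alpha^\beta\psi_m(s)(F-s)^+\diff s=\varphi_m(F)-1$, so
\eqref{eq:parity} gives
$\E\widehat D_m=\rho+\int_\alpha^\beta\psi_mC_0\diff x-e_m(O_0)$. The constant
$\rho$ contributes $-\rho Z_p^N\in W$ to $\E\widehat{\overline C}$. As in Step~1,
\begin{equation}\label{eq:errC}
C_0-\E\widehat C=(\Id-\Pi)\Big(\sum_{m=1}^{N-1}e_m(O_0)h_m
+\sum_{m\ge N}c_m(C_0)h_m\Big).
\end{equation}
Lemma~\ref{lem:quad}, and Lemma~\ref{lem:series} with $\nu=q$, now yield
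\begin{equation}\label{eq:bias}
\|(C_0-\E\widehat C)^{(k)}\|\lesssim N^k\big(N/n+N^{-1-q}\big).
\end{equation}

\emph{Step 3: the largest weight.}
Let $y$ be the $i$-th unit vector and $v=\Pi y$. By the projection property and
Lemma~\ref{lem:inverse}, $|v|_n^2=v(K_i)/n\lesssim\sqrt N|v|_n/n$. Thus
$|v|_n\lesssim\sqrt N/n$, and the same lemma gives
$\|v^{(k)}\|\lesssim N^{k+1}/n$. Lemma~\ref{lem:series} gives this bound for the
other term of $\Sm y$ too, because $|Q_n(\psi_my)|\lesssim m^2/n$. Hence
\begin{equation}\label{eq:max}
\max_i|a_i|\lesssim N^{k+1}/n .
\end{equation}

\emph{Step 4: the variance.}
Fix a smooth $\chi$ supported in $[-1,1]$ with $\chi(0)=\chi'(0)=\chi''(0)=1$.
Let $G(s)=\chi(M(s-x))$ with $M=\eta N\ge1$, where $\eta\in(0,1)$ is a constant
chosen below. Two integrations by parts in $t$ give
\[
|c_m(G)|\lesssim m^{-2}\Big(\|G''\|+\|G'''\|+\int_\alpha^\beta|G''''|\Big)
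\lesssim M^3m^{-2}.
\]
By \eqref{eq:errG}, Lemma~\ref{lem:quad}, and Lemma~\ref{lem:series} with
$\nu=2$,
\[
\|(G-\Sm G)^{(k)}\|\le c_1N^k\big(N/n+\eta^3\big),
\]
where $c_1$ does not depend on $\eta$. On the other hand,
$G^{(k)}(x)=\eta^kN^k\ge\eta^2N^k$. Fix $\eta\le1/(4c_1)$. For large $n$, it
follows that $\sum_ia_iG(K_i)=(\Sm G)^{(k)}(x)\ge\eta^2N^k/2$. Since
$\sum_iG(K_i)^2\lesssim n/N$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:lower}
s_k^2(x)\gtrsim\sum_ia_i^2\gtrsim N^{2k+1}/n .
\end{equation}

\emph{Step 5: conclusion.}
By \eqref{eq:max} and \eqref{eq:lower},
\[
\frac{\sum_ia_i^4\,\E\varepsilon_i^4}{s_k^4(x)}
\lesssim\frac{\max_ia_i^2}{\sum_ia_i^2}\lesssim\frac Nn\to0 .
\]
Lyapunov's theorem gives the first claim in \eqref{eq:main}. Dividing
\eqref{eq:bias} by the square root of \eqref{eq:lower} gives the second. Finally,
a deterministic shift preserves the limit $\mathcal N(0,1)$ if and only if it
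tends to zero.
\eop

\section{Additional results}\label{app:add}

\subsection{Upper bound on the variance}

\begin{lemma}\label{lem:upper}
Under Assumptions \ref{as:grid} and \ref{as:noise},
$s_k^2(x)\lesssim N^{2k+1}/n$.
\end{lemma}

\noindent\textit{Proof:}
For $y\in\R^n$, put $d_m=Q_n(\psi_my)$ and $D=\sum_{m=1}^{N-1}d_m^2m^{-4}$.
Direct calculation gives $\psi_m=\tfrac L2u_m^2(1+u_m^2)x^{-3}h_m$. By the
Cauchy--Schwarz inequality and \eqref{eq:l2},
\[
D=Q_n\Big(y\sum_{m=1}^{N-1}d_mm^{-4}\psi_m\Big)\lesssim|y|_n\sqrt D .
\]
Thus $D\lesssim|y|_n^2$, and \eqref{eq:l2} gives $|\Sm y|_n\lesssim|y|_n$. Since
$\Sm y\in V$, Lemma~\ref{lem:inverse} yields
$|\sum_ia_iy_i|\lesssim N^{k+1/2}|y|_n$. Take $y_i=a_i$.
\eop

\subsection{Deltas}

\noindent\textit{Proof of Proposition \ref{prop:delta}:}
(a) The variable $S_0(\widehat\delta(x)-\E\widehat\delta(x))$ equals
\begin{multline*}
\Big(1+\frac1\beta\sum_{m=1}^{N-1}(-1)^mu_m^2H_m(x)\Big)\varepsilon_n
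-\Big(\frac1\alpha\sum_{m=1}^{N-1}u_m^2H_m(x)\Big)\varepsilon_1\\
-Q_n\Big(\varepsilon\sum_{m=1}^{N-1}u_mH_m(x)\widetilde\psi_m\Big)
-\beta\big(\widehat\theta_c-\E\widehat\theta_c\big).
\end{multline*}
By \eqref{eq:h},
$u_m^2H_m(x)=\frac2L\big((-1)^m\beta-x\cos u_mt\big)+O(1/m)$. For $0<t<L$, the
sequences $(-1)^m$, $\cos u_mt$ and $(-1)^m\cos u_mt$ have bounded partial sums.
The first two coefficients are therefore $2N/L+O(\log N)$ and $O(\log N)$. The
third term has weights $O(N^2/n)$, and so does the fourth, by \eqref{eq:max} and
$\widehat\theta_c=\widehat C'(\beta)$. Their variances are
$O(N^4/n)=o(N^2)$.

(b) By Proposition~\ref{prop:main}, Lemma~\ref{lem:upper} and \eqref{eq:lower},
the root mean square of $\widehat C(x)-C_0(x)$ is $O(s_0(x))=O(s_1(x)/N)$. The
claim follows from \eqref{eq:clt} with $k=1$ and Slutsky's lemma.
\eop

\subsection{Bias at the lowest strike}

\noindent\textit{Proof of Proposition \ref{prop:sharp}:}
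Let $g(t)=\rho f(\log\alpha+t)$ and $\kappa_m=(-1)^mg'(L)-g'(0)$. Two
integrations by parts and the Riemann--Lebesgue lemma give
$c_m(C_0)=\kappa_mu_m^{-2}+o(m^{-2})$. Put
$R_0=\sum_{m\ge N}\kappa_mu_m^{-2}h_m$. By \eqref{eq:errC} and
Lemmas~\ref{lem:series} and~\ref{lem:quad},
\begin{equation}\label{eq:reduce}
(C_0-\E\widehat C)^{(k)}=(R_0-\Pi R_0)^{(k)}+o(N^{k-3})+O(N^{k+1}/n).
\end{equation}

The cosine series $\sum'_mH_m(x)\varphi_m(s)$ converges absolutely to $(s-x)^+$.
Evaluating it at $s=\alpha$ and $s=\beta$ gives
\begin{equation}\label{eq:Ztail}
Z_p^N=\sum_{m\ge N}H_m,\qquad Z_c^N=-\sum_{m\ge N}(-1)^mH_m .
\end{equation}
Hence $W$ is spanned by $1$ and the two functions
$z_\pm=\sum_{m\ge N}(\pm1)^mh_m$. With $\gamma=3/(5u_N^2)$, set
\[
R=R_0-\gamma\big(g'(L)z_--g'(0)z_+\big)
=\sum_{m\ge N}\kappa_m(u_m^{-2}-\gamma)h_m .
\]
Then $R_0-\Pi R_0=R-\Pi R$. We claim that $|\Pi R|_n=o(N^{-7/2})$.

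Consider the four functions $1$, $N^{3/2}z_+$, $N^{3/2}z_-$ and $N^{7/2}R$. By
\eqref{eq:h}, each such function $U$ satisfies $\int U^2\lesssim1$,
$\int U'^2\lesssim N^2$ and $\|U\|^2\lesssim N$. A product of two of them
therefore has supremum and total variation $O(N)$. Its average over the strikes
differs from its average over $[\alpha,\beta]$ by $O(N/n)$, so it suffices to
compute inner products in $L^2(\mathrm dx)$.

Since $\int h_m\diff x=O(m^{-3})$, the last three functions have integrals
$O(N^{-1/2})$. Summation by parts in \eqref{eq:h} gives
$\|(x-\alpha)z_+\|+\|(\beta-x)z_-\|\lesssim N^{-2}$. Writing
$\langle U,\widetilde U\rangle=\int U\widetilde Ux^{-3}\diff x$, we obtain
\[
\int U\,N^{3/2}z_+\diff x=\alpha^3\langle U,N^{3/2}z_+\rangle+O(N^{-1/2}),
\]
and the same with $z_-$ and $\beta^3$. The $h_m$ are orthogonal for
$\langle\cdot,\cdot\rangle$, because the mixed sine-cosine terms form the
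derivative of a multiple of $\sin u_mt\,\sin u_jt$. Their squared norms are
$\mu_m=2/(Lu_m^2(1+u_m^2))$. Thus $\langle z_\pm,z_\pm\rangle$ has exact order
$N^{-3}$, while
\[
\langle z_+,z_-\rangle=\sum_{m\ge N}(-1)^m\mu_m=O(N^{-4}),\qquad
\langle R,z_\pm\rangle=\sum_{m\ge N}(\pm1)^m\kappa_m(u_m^{-2}-\gamma)\mu_m
=O(N^{-6}).
\]
In the last sum, the alternating part is $O(N^{-6})$. The leading term of the
other part is proportional to $(\frac15-\frac35\cdot\frac13)N^{-5}=0$. So the
empirical Gram matrix of $1,N^{3/2}z_+,N^{3/2}z_-$ tends to a positive diagonal
matrix, and the empirical inner products of these functions with $N^{7/2}R$ tend
to zero. This proves the claim, and Lemma~\ref{lem:inverse} gives
$\|(\Pi R)^{(k)}\|=o(N^{k-3})$.

It remains to evaluate $R$ and $R''$ at $\alpha$. Alternating sums are again of
lower order. From $h_m(\alpha)=-2\alpha/(L(1+u_m^2))$, we get
\[
R(\alpha)=\frac{2\alpha}L\Big(\frac L\pi\Big)^4\Big(\frac13-\frac35\Big)
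\frac{g'(0)}{N^3}+o(N^{-3}).
\]
The finite sums that define $Z_p^N$ and $Z_c^N$ give
$\alpha z_+''(\alpha)=-(2N-1)/L$ and $z_-''(\alpha)=O(1)$. Together with
$\alpha R_0''(\alpha)=\frac2L\sum_{m\ge N}\kappa_mu_m^{-2}$, this yields
\[
\alpha R''(\alpha)=-\frac2L\Big(\frac L\pi\Big)^2\Big(1+\frac35\Big)
\frac{g'(0)}N+o(N^{-1}).
\]
Substituting in \eqref{eq:reduce} proves both expansions.

Finally, $s_k(\alpha)$ has exact order $N^{k+1/2}n^{-1/2}$ by \eqref{eq:lower}
and Lemma~\ref{lem:upper}. If $f'(\log\alpha)\ne0$, the standardized bias is
therefore a term of exact order $(n/N^7)^{1/2}$ plus $O((N/n)^{1/2})$. The last
claim follows from Proposition~\ref{prop:main}.
\eop

\subsection{Interior strikes}\label{app:interior}

Take Black--Scholes prices, hold $N$ fixed and let $n\to\infty$. All quadratures
and grid averages converge, so $\E\widehat C$ converges to some $v_N\in V$, while
$s_0(x)\to0$ by Lemma~\ref{lem:upper}. Both $v_N$ and $C_0$ are analytic on
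$(0,\infty)$. They are different, because a Gaussian density is not a cosine
polynomial, and so they agree at only finitely many points of $[\alpha,\beta]$.
For every $x$ outside a countable set, the standardized bias thus diverges for
each fixed $N$. By a diagonal argument, it also diverges along a sufficiently
slowly growing sequence $N\to\infty$. For such $x$ and $N$, \eqref{eq:clt} fails
with $k=0$ although $Nn^{-1/2}\to0$.

\end{appendices}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}%
\setlength{\itemsep}{0pt}}
\item Alexander, C., \& Nogueira, L. M. (2007). Model-free hedge ratios and
scale-invariant models. \emph{Journal of Banking \& Finance}, 31(6), 1839--1861.
\item Bates, D. S. (2005). Hedging the smirk. \emph{Finance Research Letters},
2(4), 195--200.
\item Belloni, A., Chernozhukov, V., Chetverikov, D., \& Kato, K. (2015). Some new
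asymptotic theory for least squares series: Pointwise and uniform results.
\emph{Journal of Econometrics}, 186(2), 345--366.
\item Breeden, D. T., \& Litzenberger, R. H. (1978). Prices of state-contingent
claims implicit in option prices. \emph{Journal of Business}, 51(4), 621--651.
\item Carr, P., \& Madan, D. (2001). Optimal positioning in derivative securities.
\emph{Quantitative Finance}, 1(1), 19--37.
\item DeVore, R. A., \& Lorentz, G. G. (1993). \emph{Constructive approximation}.
Springer.
\item De Vries, T. (2026). Recovering risk-neutral moments from options.
arXiv:2601.14852.
\item Eicker, F. (1963). Asymptotic normality and consistency of the least squares
estimators for families of linear regressions. \emph{Annals of Mathematical
Statistics}, 34(2), 447--456.
\item Eubank, R. L., \& Speckman, P. (1990). Curve fitting by
polynomial-trigonometric regression. \emph{Biometrika}, 77(1), 1--9.
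\item Fang, F., \& Oosterlee, C. W. (2008). A novel pricing method for European
options based on Fourier-cosine series expansions. \emph{SIAM Journal on
Scientific Computing}, 31(2), 826--848.
\item Huang, J. Z. (2003). Local asymptotics for polynomial spline regression.
\emph{Annals of Statistics}, 31(5), 1600--1635.
\item Newey, W. K. (1997). Convergence rates and asymptotic normality for series
estimators. \emph{Journal of Econometrics}, 79(1), 147--168.
\item Olver, S. (2009). On the convergence rate of a modified Fourier series.
\emph{Mathematics of Computation}, 78(267), 1629--1645.
\item Vladimirov, E. (2023). iCOS: Option-implied COS method. arXiv:2309.00943.
\end{list}

\end{document}
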